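# Conditional Independence Test under Gaussian Measurement Error: A Counterexample and a Short Proof of a Corrected Rank Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence tests underlie constraint-based causal discovery, and measurement error invalidates the usual ones. For linear non-Gaussian acyclic models with Gaussian measurement error, Zhang et al. [2025] state that conditional independence of hidden variables is generically equivalent to a rank constraint on a slice of a cumulant tensor. We show that this theorem is false as stated: it fails on a graph with four vertices, at every even order $k\ge4$. We then replace the slice by another cumulant matrix of the same measured variables and give a short, self-contained proof of the equivalence. The corrected theorem covers every directed acyclic graph, every conditioning set and every order $k\ge 3$. It holds for generic parameters, and for independences that survive small perturbations of the noise laws. The same argument shows that the original slice generically tests d-separation in an explicit supergraph of the causal graph.

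## 1 Introduction

A conditional independence (CI) test asks whether two variables $X_i$ and $X_j$ remain dependent once a vector $X_P$ is known. The PC algorithm reconstructs a causal graph, up to Markov equivalence, from the answers to such questions [Spirtes *et al.*, 2000]. In a linear Gaussian model each answer is a rank condition on the covariance between $(X_i,X_P)$ and $(X_j,X_P)$.

Measurement error inflates the variances in this matrix and destroys the rank condition. Zhang *et al.* [2025] observe that Gaussian errors do not affect higher cumulants. Their main theorem (Theorem 1 there) asserts that the rank condition is restored when each covariance is replaced by a cumulant containing $k/2$ copies of each of the two variables.

Our aim was a simpler proof of that theorem. **The theorem as stated has no proof, because it is false.** The cumulants in question raise total causal effects to a power, and a power of a sum over paths is not the sum of the powers. What we prove is therefore a corrected statement. It changes the matrix, keeps the model and the measured variables, and makes the word "generic" precise.

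The contributions are the following.

- We give a four-variable counterexample to the stated theorem (Example 1).
- We prove, for every graph, every $k\ge3$ and generic parameters, that a rank constraint on a corrected matrix is equivalent to d-separation and to CI that is stable under perturbation of the noise (Theorem 1). The algebra consists of one triangular change of variables and one geometric series. Neither trek separation nor the soundness or completeness of d-separation is assumed.
- We determine what the original matrix tests, for generic parameters and even $k\ge4$ (Theorem 2). One direction of the stated theorem always survives, and we characterize the graphs on which both do.

## 2 Linear Non-Gaussian Measurement Error Model

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,n\}$. All DAGs are labelled so that edges go from smaller to larger vertices.

**Definition 1 (Model).** The hidden variables $X_v$ and the measured variables $\tilde X_v$ satisfy
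$$X_v=\sum_{u\to v}b_{vu}X_u+\varepsilon_v,\qquad \tilde X_v=\beta_vX_v+e_v .$$
The noises $\varepsilon_v$ are independent, centred and non-Gaussian. We write $\mu_v$ for the law of $\varepsilon_v$ and $\kappa_v$ for its $k$-th cumulant, which is assumed to exist.

**Condition 1 (Gaussian errors).** The vector $e$ is Gaussian and independent of $\varepsilon$.

Put $B=(b_{vu})$ and $A=(I-B)^{-1}=I+B+B^2+\cdots$. Then $X=A\varepsilon$, and $A_{vu}$ is the total weight of the directed paths from $u$ to $v$. Cumulants are multilinear, they add over independent vectors, and for $k\ge3$ they vanish on Gaussian vectors. Hence, for $k\ge3$,
$$\operatorname{cum}(\tilde X_{v_1},\dots,\tilde X_{v_k})=\sum_{s\in V}\kappa_s\prod_{l=1}^k\beta_{v_l}A_{v_ls}.\tag{1}$$

Throughout, $i$ and $j$ are distinct vertices outside $P\subseteq V$, and $T=\{i,j\}\cup P$. For a matrix $M$, the submatrix with rows $(i,P)$ and columns $(j,P)$ is written $M_{iP,jP}$.

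A walk from $i$ to $j$ may repeat vertices and use edges in either direction. An interior position of the form $\to v\leftarrow$ is a *collider*, and any other interior position is a *non-collider*. The walk is *active* if all its colliders and none of its non-colliders lie in $P$. The set $P$ *d-separates* $i$ and $j$ if there is no active walk. This agrees with the usual definition by paths (Appendix A.5).

**Definition 2 (Generic and stable).** A statement holds for *generic* $\theta=(B,\beta,\kappa)$ if it holds outside the zero set of a nonzero polynomial in $\theta$, for all noise laws with the cumulants $\kappa$. A CI relation holds *stably* if, for any centred Gaussian laws $\gamma_v$, it holds for all sufficiently small $t\ge0$ when each $\mu_v$ is replaced by $(1-t)\mu_v+t\gamma_v$.

**Remark 1.** Genericity must involve the noise laws as well as $\theta$. Consider $1\to3\leftarrow2$ with $\varepsilon_v=\pm c_v$ equiprobable. For almost all coefficients and scales, $X_3$ takes eight values and determines $X_1$ and $X_2$. Thus $X_1\perp\!\!\!\perp X_2\mid X_3$ holds without d-separation, while the fourth cumulants $-2c_v^4$ range over an open set. Stability excludes such accidents. Under the usual faithfulness assumption, the word "stably" can be dropped everywhere below.

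**Objective.** Under Condition 1, we seek a cumulant matrix of $\tilde X_T$ whose rank decides whether $X_i\perp\!\!\!\perp X_j\mid X_P$.

## 3 Conditional Independence Test Under Measurement Error

We first show why the slice of Zhang *et al.* [2025] fails (Sec. 3.1). We then state the corrected theorem (Sec. 3.2) and return to what the slice does detect (Sec. 3.3). The proofs are in Appendix A.

### 3.1 Cumulant Slice Test

**Definition 3 (Cumulant slice).** For $k=2m\ge4$, let
$$C_{uv}=\operatorname{cum}(\underbrace{\tilde X_u,\dots,\tilde X_u}_{m},\underbrace{\tilde X_v,\dots,\tilde X_v}_{m}).$$

This is Definition 4 of Zhang *et al.* [2025], as applied in their Example 3. Their Theorem 1 asserts that, generically, $X_i\perp\!\!\!\perp X_j\mid X_P$ if and only if $\operatorname{rank}C_{iP,jP}=|P|$. We omit $k=2$, where they themselves note that measurement error defeats the test.

**Example 1 (Counterexample).** Let $G$ be the diamond with edges $1\to2\to4$ and $1\to3\to4$. Take $i=4$, $j=1$ and $P=\{2,3\}$. Since $\varepsilon_4$ is independent of $(X_1,X_2,X_3)$, the relation $X_4\perp\!\!\!\perp X_1\mid X_2,X_3$ holds for all parameters and all noise laws.

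Nonzero $\beta_v$ only rescale rows and columns, so take $\beta_v=1$. Put $x=b_{42}b_{21}$ and $y=b_{43}b_{31}$. By (1),
$$C_{iP,jP}=\begin{pmatrix}(x+y)^m&b_{42}^m&b_{43}^m\\ b_{21}^m&1&0\\ b_{31}^m&0&1\end{pmatrix}\begin{pmatrix}\kappa_1&0&0\\0&\kappa_2&0\\0&0&\kappa_3\end{pmatrix}\begin{pmatrix}1&b_{21}^m&b_{31}^m\\0&1&0\\0&0&1\end{pmatrix},$$
and therefore
$$\det C_{iP,jP}=\kappa_1\kappa_2\kappa_3\,\big[(x+y)^m-x^m-y^m\big].\tag{2}$$
For $m\ge2$ this is a nonzero polynomial. The generic rank is $3$, although $|P|=2$. For $k=4$ the determinant is $2xy\,\kappa_1\kappa_2\kappa_3$, so the failure occurs whenever the four coefficients and these three cumulants are nonzero.

**Remark 2.** A different split of the $k$ arguments does not help. With $r\ge2$ copies of the row variable and $k-r\ge1$ copies of the column variable, (2) holds with $r$ in place of $m$. For $r=1$, exchange $i$ and $j$. The errors $e$ play no role, so the example also refutes the error-free version of the claim (their Corollary 1).

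### 3.2 Rank Deficiency of the Contracted Cumulant Matrix

A matrix that imitates a covariance should be linear in its row variable and in its column variable. We therefore use one copy of each and sum over the remaining arguments, as is done in independent component analysis [Cardoso and Souloumiac, 1993].

**Definition 4 (Contracted cumulant matrix).** For $k\ge3$ and $u,v\in T$, let
$$K_{uv}=\sum_{w\in T}\operatorname{cum}(\tilde X_u,\tilde X_v,\underbrace{\tilde X_w,\dots,\tilde X_w}_{k-2}).$$

By (1),
$$K_{uv}=\beta_u\beta_v\,(ADA^{\top})_{uv},\qquad D=\operatorname{diag}(\kappa_s\sigma_s),\qquad \sigma_s=\sum_{w\in T}(\beta_wA_{ws})^{k-2}.\tag{3}$$
Up to scaling, $K$ is the covariance matrix of the hidden model with new noise "variances", which may be negative. The next lemma treats all matrices of this form.

**Lemma 1.** *Let $H$ be a DAG on $V$ and let $B$ be supported on its edges. Put $A=(I-B)^{-1}$ and $M=A\operatorname{diag}(d)A^{\top}$.*

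*(a) Suppose $P$ d-separates $i$ and $j$ in $H$. Then $\operatorname{rank}M_{iP,jP}\le|P|$ for every $d\in\mathbb R^n$. Moreover, $X=A\varepsilon$ satisfies $X_i\perp\!\!\!\perp X_j\mid X_P$ whenever $\varepsilon$ has independent components.*

*(b) Suppose it does not, and that $B$ is positive on every edge of $H$. Then $\det M_{iP,jP}\ne0$ for some $d$.*

The idea is that deleting the edges out of $P$ is a row operation that preserves the rank. After the deletion, separation appears as a block of zeros. Connection appears as a nonzero coefficient in a power series.

**Theorem 1 (Corrected rank constraint).** *Fix a DAG $G$ and $k\ge3$, and assume Condition 1. For generic $\theta$ and all $i,j,P$, the following are equivalent:*

1. *$P$ d-separates $i$ and $j$ in $G$;*
2. *$X_i\perp\!\!\!\perp X_j\mid X_P$ holds stably;*
3. *$\operatorname{rank}K_{iP,jP}=|P|$.*

### 3.3 Rank Deficiency of the Cumulant Slice

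**Definition 5 (Augmented graph).** The DAG $G^+$ is obtained from $G$ by adding the edge $u\to v$ whenever $G$ contains two directed paths from $u$ to $v$ with no common interior vertex.

**Theorem 2 (What the slice tests).** *Fix a DAG $G$ and an even $k\ge4$, and assume Condition 1. For generic $\theta$ and all $i,j,P$, we have $\operatorname{rank}C_{iP,jP}=|P|$ if and only if $P$ d-separates $i$ and $j$ in $G^+$.*

**Corollary 1.** *In the setting of Theorem 2, the following hold for generic $\theta$.*

*(a) If $\operatorname{rank}C_{iP,jP}=|P|$, then $X_i\perp\!\!\!\perp X_j\mid X_P$ holds stably.*

*(b) The converse holds for all $i,j,P$ if and only if $G^+=G$.*

**Example 2.** For the diamond, $G^+$ has the extra edge $1\to4$. If any two vertices of $G$ are joined by at most one directed path, then $G^+=G$. This covers the worked example of Zhang *et al.* [2025] and the CI experiments in their Sec. 5.1, so those could not reveal the problem.

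## 4 Application to Causal Structure Learning

The PC-ME algorithm of Zhang *et al.* [2025] runs PC with the slice test. We consider PC with no bound on the size of the conditioning sets and with the complete orientation rules of Meek [1995a]. Given $N$ independent samples, let $\hat K$ be the plug-in estimate of $K$, and accept CI when $|\det\hat K_{iP,jP}|\le N^{-1/4}$.

**Theorem 3 (Output of the algorithm).** *Assume Condition 1, generic $\theta$, $k\ge3$ and finite moments of order $2k$. With probability tending to one, PC with this test returns the Markov equivalence class of $G$. If $k$ is even and $C$ is used in place of $K$, it returns the class of $G^+$ instead.*

Thus the consistency claim for PC-ME (their Theorem 2) also needs correction. On the diamond, the slice test keeps a false edge between $1$ and $4$ however large the sample is.

## 5 Numerical Illustration

We report exact population values. In Example 1 take $k=4$, and set every $b_{vu}$, $\beta_v$ and $\kappa_v$ equal to $1$. Then $\sigma=(7,2,2,1)$ and
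$$C_{iP,jP}=\begin{pmatrix}4&5&5\\1&2&1\\1&1&2\end{pmatrix},\qquad K_{iP,jP}=\begin{pmatrix}14&16&16\\7&9&7\\7&7&9\end{pmatrix}.$$
The first matrix has determinant $2$. In the second, the top row is the sum of the other two, so the rank is $2=|P|$.

## 6 Related Works

For measurement error in linear non-Gaussian models, the closest work is Zhang *et al.* [2025], who proposed the rank test and its use in PC. The version available to us contains no proof of their theorem. Dai *et al.* [2022] factor cumulant slices through entrywise powers of $A$, and Robeva and Seby [2021] study determinants of whole cumulant tensors. Cumulant matrices of the form $ADA^\top$ come from independent component analysis [Cardoso and Souloumiac, 1993], where they are also used to remove Gaussian noise [Arora *et al.*, 2012; Voss *et al.*, 2015].

For covariance matrices, the content of Lemma 1 is essentially the classical soundness and completeness of d-separation [Geiger *et al.*, 1990; Spirtes *et al.*, 2000], and we do not claim it as new. Sullivant *et al.* [2010] characterize all vanishing minors, using the Cauchy–Binet formula, the Gessel–Viennot–Lindström lemma and Menger's theorem. Our proof of Theorem 1 needs none of these. Its ingredients have precedents in matrix proofs of separation criteria [Marchetti and Wermuth, 2009], in conditioning by detaching outgoing edges [Peña, 2020], and especially in the geometric series of active walks of Zhao [2024]. The treatment of noise laws adapts the polynomial argument of Meek [1995b] and the interpolation of Boeken *et al.* [2024]. The term "stable" follows Pearl [2000].

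## 7 Conclusion

The rank constraint stated by Zhang *et al.* [2025] fails in general, because their matrix generically encodes $G^+$ rather than $G$. With a contracted cumulant matrix, the intended equivalence holds for every DAG, for generic parameters and stable independences. One elementary lemma yields both facts. The finite-sample behaviour of the corrected test remains to be studied.

## A Proofs

### A.1 Proof of Lemma 1

Delete the edges out of $P$ to obtain $H^\circ$ and $B^\circ$, and let $F=(I-B^\circ)^{-1}$. For $s\in P$, column $s$ of $F$ is the $s$-th unit vector. We have
$$F=(I-E)A,\qquad E=F(B-B^\circ),$$
where $E$ is strictly lower triangular and its columns outside $P$ are zero. So for any $S\supseteq P$, the rows $S$ of $F$ arise from the rows $S$ of $A$ by a transformation of determinant one. We may therefore replace $M$ by $M^\circ=F\operatorname{diag}(d)F^\top$ without changing the rank or determinant of the submatrix.

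Call $u,v\in T$ *linked* if some $s\notin P$ has directed paths in $H^\circ$, possibly trivial, to both. Cutting an active walk at its colliders produces links, and joining links at vertices of $P$ produces an active walk. Hence $P$ fails to d-separate $i$ and $j$ exactly when there is a *chain*
$$i,\ p_1,\ \dots,\ p_r,\ j\qquad(r\ge0,\ \ p_l\in P)$$
whose consecutive terms are linked.

**(a)** As there is no chain, the connected component of $i$ under links omits $j$. Write this component as $T_1=\{i\}\cup P_1$, and its complement in $T$ as $T_2=\{j\}\cup P_2$. No column of $F$ is nonzero on both $T_1$ and $T_2$, so $M^\circ_{T_1,T_2}=0$. Every nonzero entry of $M^\circ_{iP,jP}$ thus lies in a row of $P_2$ or a column of $P_1$, and the rank is at most $|P|$.

Likewise, for $Y=F\varepsilon=(I-E)X$, the vectors $Y_{T_1}$ and $Y_{T_2}$ involve disjoint sets of noises. They are independent, so $Y_i\perp\!\!\!\perp Y_j\mid Y_P$. Now $Y_P$ is an invertible linear function of $X_P$, while $X_i-Y_i$ and $X_j-Y_j$ are functions of $X_P$. Hence $X_i\perp\!\!\!\perp X_j\mid X_P$.

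**(b)** Put $Q_{uv}=\sum_{s\notin P}F_{us}F_{vs}$. This is nonnegative, and it is positive when $u$ and $v$ are linked. Take $d_s=1$ for $s\in P$ and $d_s=z$ otherwise. Then
$$M^\circ_{iP,jP}=\begin{pmatrix}zQ_{ij}&zQ_{iP}\\ zQ_{Pj}&I+zQ_{PP}\end{pmatrix}.$$
For small $z$, expanding $(I+zQ_{PP})^{-1}$ in the Schur complement gives
$$\frac{\det M^\circ_{iP,jP}}{\det(I+zQ_{PP})}=\sum_{r\ge0}(-1)^rz^{r+1}\sum_{p_1,\dots,p_r\in P}Q_{ip_1}Q_{p_1p_2}\cdots Q_{p_rj},$$
where the inner sum for $r=0$ is $Q_{ij}$. Every product in the inner sums is nonnegative, and a chain contributes a positive one. The series is therefore not identically zero. ∎

### A.2 Proof of Theorem 1

There are finitely many triples $i,j,P$, so we may treat one at a time.

**Suppose $P$ d-separates $i$ and $j$.** By (3) and Lemma 1(a), CI holds for all noise laws and $\operatorname{rank}K_{iP,jP}\le|P|$. The polynomial $\det K_{P,P}$ equals $\prod_{p\in P}\kappa_p\beta_p^k$ at $B=0$, so it is nonzero. The generic rank is thus exactly $|P|$.

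**Suppose it does not.** Set all edge coefficients and all $\beta_v$ equal to $1$. Then $\sigma_s>0$, unless column $s$ of $A$ vanishes on $T$, in which case $D_{ss}$ does not enter (3). Varying $\kappa$ therefore realizes $M_{T,T}$ for every $d$. By Lemma 1(b), $\det K_{iP,jP}$ is a nonzero polynomial in $\theta$, so the generic rank is $|P|+1$.

It remains to show that CI is not stable at any $\theta$ with $\det K_{iP,jP}\neq0$. By (3), the determinant of $(A\operatorname{diag}(d)A^\top)_{iP,jP}$ is then a nonzero polynomial in $d$, so it is nonzero at some $d>0$. Under the noise laws $\gamma_v=\mathcal N(0,d_v)$, the partial covariance of $X_i$ and $X_j$ given $X_P$ is nonzero, and CI fails.

Under the noise laws $(1-t)\mu_v+t\gamma_v$, the law of $X$ is
$$\sum_{S\subseteq V}t^{|S|}(1-t)^{n-|S|}\,\pi_S,$$
where $\pi_S$ uses $\gamma_v$ for $v\in S$ and $\mu_v$ otherwise. Let $\nu$ be the $X_P$-marginal of $\sum_S\pi_S$. For Borel sets $U,W\subseteq\mathbb R$, the measure $\Pr_t(X_i\in U,\,X_j\in W,\,X_P\in\cdot\,)$ then has a $\nu$-density $f_t(U,W)$ that is pointwise a polynomial in $t$ of degree at most $n$. CI at $t$ means that, for all $U$ and $W$,
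$$f_t(U,W)\,f_t(\mathbb R,\mathbb R)=f_t(U,\mathbb R)\,f_t(\mathbb R,W)\qquad\nu\text{-almost everywhere}.$$
If this held for $2n+1$ values of $t$, it would hold for all $t$, including $t=1$, where CI fails. So CI holds for at most $2n$ values of $t$, and it is not stable. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Let $A^{+}$ be the entrywise $m$-th power of $A$. By (1),
$$C_{uv}=\beta_u^m\beta_v^m\,\big(A^+\operatorname{diag}(\kappa)A^{+\top}\big)_{uv}.$$
For $u<v$, the entry $A^+_{vu}$ is the total weight of the ordered $m$-tuples of directed paths from $u$ to $v$. Call a tuple *prime* if no interior vertex lies on all $m$ paths. Let $B^+_{vu}$ be the total weight of the prime tuples, and put $B^+_{vu}=0$ for $u\ge v$.

Every directed path visits its vertices in increasing order. Cutting a tuple at the vertices common to all its paths is therefore a weight-preserving bijection onto sequences of prime tuples. Hence
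$$A^+=I+B^++(B^+)^2+\cdots=(I-B^+)^{-1}.$$

A prime tuple from $u$ to $v$ exists exactly when $u\to v$ is an edge of $G^+$. An edge of $G$ gives one by repetition. Two paths with no common interior vertex give one by taking the first once and the second $m-1$ times. For the converse we use Menger's theorem: if $u\to v$ is not an edge, the maximum number of internally disjoint directed paths from $u$ to $v$ equals the minimum number of other vertices meeting all such paths. A prime tuple forces this minimum to be at least two.

So $B^+$ is supported on $G^+$, and it is positive on every edge of $G^+$ when $B$ is positive on every edge of $G$. Apply Lemma 1 with $H=G^+$ and $d=\kappa$. Under d-separation in $G^+$, the rank is at most $|P|$, with generic equality because $\det C_{P,P}=\prod_{p\in P}\kappa_p\beta_p^k$ at $B=0$. Otherwise $\det C_{iP,jP}$ is a nonzero polynomial in $\theta$. ∎

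**Corollary 1.** An active walk in $G$ is active in $G^+$, so Theorem 2 and Lemma 1(a) give (a). If $G^+=G$, Theorems 1 and 2 give the converse.

Otherwise, choose an edge $j\to i$ of $G^+$ that is not in $G$, and let $P$ be the set of parents of $i$ in $G$. Since $\varepsilon_i$ is independent of $(X_j,X_P)$, CI holds for all noise laws. But $i$ and $j$ are adjacent in $G^+$, so the generic rank is $|P|+1$. ∎

### A.4 Proof of Theorem 3

Each estimated determinant is a polynomial in sample moments of order at most $k$, so its error is $O_p(N^{-1/2})$. With probability tending to one, the finitely many tests therefore accept exactly when the true determinants vanish. By the proofs of Theorems 1 and 2, they then report d-separation in $G$ for $K$, and in $G^+$ for $C$. Given correct d-separation answers for a DAG, PC with Meek's rules returns its Markov equivalence class [Spirtes *et al.*, 2000; Meek, 1995a]. ∎

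### A.5 Walks and Paths

Call a walk *open* if no non-collider lies in $P$ and every collider has a descendant in $P$, counting itself. The usual definition of d-separation forbids open paths.

An open path becomes an active walk if, at each collider outside $P$, we travel down a shortest directed path to $P$ and back.

Conversely, an active walk is open, so we may take a shortest open walk from $i$ to $j$. Suppose a vertex $v$ occurs twice, and delete the part between the two occurrences.

- If $v$ becomes an endpoint, there is nothing to check.
- If $v$ becomes a non-collider, one of the two occurrences was a non-collider, so $v\notin P$.
- If $v$ becomes a collider, then either its first occurrence was a collider, or the deleted part starts along an edge out of $v$. In the latter case acyclicity forces that part to reach a collider descending from $v$. Either way $v$ has a descendant in $P$.

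The shorter walk is open, which is a contradiction. So the shortest open walk is a path. ∎
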